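\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\PerDL}{\mathsf{PerDL}}
\newcommand{\PerQS}{\mathsf{PerQS}}

\title{A Few Heterogeneous Clients Make Dictionary Learning\\ Tractable at Linear Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

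\begin{document}
\maketitle

\begin{abstract}
In \textit{personalized dictionary learning} ($\PerDL$), several clients observe sparse combinations of shared and private atoms in $\R^d$. When a constant fraction of the atoms is active in each sample, the known efficient methods for a homogeneous Bernoulli--Gaussian dataset need about $d^2$ samples or more, and this is believed to be unavoidable. We prove that $O(d)$ samples suffice once a \textit{constant} number of clients use the shared atoms at different, random rates. For every incoherent overcomplete dictionary of bounded norm, a polynomial-time algorithm with no initialization recovers all but an expected $e^{-cN}+o(1)$ fraction of the shared atoms from $N$ clients with $n\ge Cd$ samples each. Its error is $O(\sqrt{d/(Nn)})$ plus a term of the order of the squared coherence. For linearly independent atoms and noiseless data, six clients with $O(d)$ samples each recover the whole shared dictionary \textit{exactly}, whatever its condition number. Both algorithms invert random combinations of the clients' covariance matrices with \textit{quaternion} weights. Unlike its real and complex counterparts, such an inverse has a finite second moment, and this lets it isolate one atom without any spectral gap.
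\end{abstract}

\section{Introduction}
\textit{Dictionary learning} (DL) asks for a factorization $Y\approx DX$ of a data matrix $Y\in\R^{d\times n}$, where the columns of $D\in\R^{d\times r}$ are called \textit{atoms} and the \textit{code} $X$ is sparse. In a basic regime of this problem, the number of atoms and the number of active atoms per sample are both proportional to $d$. Counting parameters suggests that $O(d)$ samples should then be enough \citep{kabashima}. For the standard Bernoulli--Gaussian model, however, no efficient algorithm is known to succeed with substantially fewer than $d^2$ samples. Lower bounds for low-degree polynomials in closely related models suggest that none exists \citep{maowein,auddy}.

\citet{liang} introduced $\PerDL$, in which each of $N$ clients draws on a shared \textit{global} dictionary and a private \textit{local} one, and showed that weak clients can gain from strong ones. Their guarantee starts from estimates that the clients compute alone, and these must already have average error $O(1/N)$. It therefore leaves open whether collaboration helps with the hard part of DL: \textit{can a few clients together learn a dictionary that none of them knows how to learn alone?} Pooling a constant number of identically distributed datasets only changes the sample size by a constant factor. Any larger gain has to come from the differences between the clients.

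We show that one simple difference is enough: the clients use the same atoms, but not equally often. Our results are the following.
\begin{itemize}
\item[-] {\it Overcomplete dictionaries at linear sample size:} A constant number of clients with $O(d)$ samples each recover nearly all global atoms in polynomial time (Theorem~\ref{thm:over}). The dictionaries are deterministic, the sparsity is linear, and the data may contain noise and $\Theta(d)$ local atoms per client.
\item[-] {\it Exact recovery from six clients:} If the atoms are linearly independent and there is no noise, the global dictionary and its codes are recovered exactly, and the local part of every sample is separated exactly. The guarantee holds for arbitrary usage rates under an explicit separation condition (Theorem~\ref{thm:exact}). Six clients with random rates meet it at the optimal order of samples (Corollary~\ref{cor:six}).
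\item[-] {\it Joint diagonalization without a gap:} Both results come from one subroutine, which extracts atoms from a constant number of sample covariance matrices. It tolerates sampling errors of constant spectral norm, although the differences that tell neighboring atoms apart vanish as $d\to\infty$.
\end{itemize}

\subsection{Related Works}
\paragraph{Dictionary Learning}
The algorithms of \citet{sww} and \citet{agmm} allow about $\sqrt d$ active atoms per sample. \citet{sqw} reach linear sparsity for square dictionaries with polynomially many samples, and \citet{zhai} show that the global maximizer of an $\ell_4$ objective is accurate from about $d^2$ samples. Overcomplete dictionaries at nearly linear sparsity are treated by sum-of-squares methods \citep{bks,mss}, and by a spectral method that uses about $d^4$ samples \citep{novikov}. When all dimensions are proportional, \citet{barbier} give numerical evidence that a symmetric version of the problem is statistically solvable but computationally hard. All of these works concern one homogeneous dataset.

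\paragraph{Heterogeneity \& Joint Diagonalization}
Separating sources through changes in their variances is a classical idea \citep{pham}. It amounts to decomposing a $d\times d\times N$ tensor, which for linearly independent components can be done with random real combinations of the slices \citep{leurgans}. \citet{kmw} use matrix-valued combinations to reach rank nearly $2d$ for exactly known generic tensors, and \citet{loring} uses Clifford-valued combinations to study almost commuting matrices. With order $\log d$ slices, some real combination makes one component stand out by a constant factor; this is the rounding idea of \citet{mss}. With a constant number of slices no such gap exists. Recently, \citet{bi} reported that several environments reduce the sample complexity of independent component analysis from quadratic to linear. We have not been able to examine their theorems, so we claim no priority for approximate recovery of a square mixing matrix at linear sample size. To our knowledge, the guarantees here for overcomplete dictionaries and for exact recovery are new.

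\paragraph{Borrowed Techniques}
Lemma~\ref{lem:weak} adapts the decoupling argument of \citet{am} and \citet{aizenman} from Anderson localization. They need fractional moments, whereas over the quaternions the second moment is available. The change of weights in Lemma~\ref{lem:sample} is the Marchenko--Pastur correction \citep{silverstein}. Following a resolvent as an approximate martingale is inspired by \citet{vsw}. Our refinement step is FastICA \citep{hyvarinen}, and our rounding program is that of \citet{sww} and \citet{sqw}.

\paragraph{Notation.}
We write $\HH\cong\R^4$ for the quaternions and $\mathsf e_1=1,\mathsf e_2,\mathsf e_3,\mathsf e_4$ for their standard basis. For a matrix $A$ over $\HH$, $A^*$ is its conjugate transpose and $\re A$ its entrywise real part. Its spectral, Frobenius and Schatten-$p$ norms are $\|A\|_2$, $\|A\|_F$ and $\|A\|_{(p)}$. As over $\mathbb C$, these norms satisfy H\"older's inequality and $\re\tr$ is cyclic. Euclidean length is $|\cdot|$. The distance between two unit vectors is always taken up to sign. The constants $c,C>0$ may change from line to line.

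\section{$\PerDL$ with Heterogeneous Usage}
Client $i\in[N]$ holds $n$ samples
\begin{equation}\label{model}
Y_i=D_iX_i+\nu Z_i,\qquad D_i=\begin{bmatrix}D^g&D^l_i\end{bmatrix}.
\end{equation}
All atoms have unit length, and the global ones are $a_1,\dots,a_{r^g}$. The noise $Z_i$ is standard Gaussian. Each entry in row $j$ of $X_i$ is standard Gaussian with probability $\theta_{ij}$ and zero otherwise. Given the \textit{rates} $\theta_{ij}$, all code and noise entries are independent. We fix a constant $B\ge3$ and assume throughout that $1/B\le\theta_{ij}\le1-1/B$ and $0\le\nu\le B$. The rates are unknown. The covariance of client $i$ is
\begin{equation}\label{cov}
\Sigma_i=\sum_{j=1}^{r^g}\theta_{ij}a_ja_j^\top+\Gamma_i,
\end{equation}
where $\Gamma_i$ comes from the local atoms and the noise.

The overcomplete result uses three assumptions. The first two correspond to the incoherence and identifiability conditions of \citet{liang}.

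\begin{assumption}[Incoherence]\label{as:inc}
For every $i$, $\|D_i\|_2\le B$, and distinct columns $b,b'$ of $D_i$ satisfy $|\ip{b,b'}|\le\mu$.
\end{assumption}

Since $B$ is arbitrary, the number of atoms can be any constant multiple of $d$. We only need $\mu$ to be a small constant.

\begin{assumption}[Dispersed local dictionaries]\label{as:loc}
(a) No unit vector is within distance $1/B$ of a local atom of every client. (b) There is a symmetric matrix $\Gamma$ such that $\sum_{i}\big(v^\top(\Gamma_i-\Gamma)v\big)^2\le B$ for all unit $v\in\R^d$.
\end{assumption}

Part (a) keeps a local atom from being global in disguise. Part (b) holds for a suitable $B$ if the local dictionaries together have bounded spectral norm. By Bernstein's inequality and a net argument, it also holds with high probability if $N\le d$ clients each have the same number $O(d)$ of uniformly random local atoms, used at a common rate.

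\begin{assumption}[Heterogeneous usage]\label{as:het}
The dictionaries and the rates of the local atoms are deterministic. The rates of the global atoms are independent, and for each $j$ the rates $\theta_{1j},\dots,\theta_{Nj}$ have a common law with density at most $B$.
\end{assumption}

For example, each atom may have its own base rate, which every client perturbs independently by up to one percent.

\section{Algorithms for Solving $\PerDL$}
We call the overcomplete method \textit{Personalized Quaternion Scanning} ($\PerQS$, Algorithm~\ref{alg:main}). Its parameters are two constants $K$ and $\eta$, a batch size $n_0=\Theta(d)$, and a number of trials $T=\Theta(d^2)$.

\begin{algorithm}[h]
\caption{$\PerQS$}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\it Clients:} Send $\hS_i=n_0^{-1}\sum yy^\top$, computed from $n_0$ samples.
\STATE {\it Server:} Form $\lfloor N/K\rfloor$ disjoint groups of $K$ clients. Run \texttt{scan} on each group with shift $\iota=1$ and $T$ trials, and broadcast the candidates.\label{st:scan}
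\STATE {\it Clients:} Vote on all candidates, using $n_0$ fresh samples.\label{st:vote}
\STATE {\it Server:} Among the unanimously accepted candidates, keep a maximal subset with pairwise distances above $1/2$.
\STATE {\it Clients and server:} Refine the remaining vectors and return them.\label{st:refine}
\end{algorithmic}
\end{algorithm}

\paragraph{Scanning (Step~\ref{st:scan})} This step produces a list that contains approximations of most global atoms, together with many useless vectors. It is described in Section~\ref{sec:scan}.

\paragraph{Voting (Step~\ref{st:vote})} For a candidate $v$, client $i$ estimates a slice of its fourth cumulant:
\[
\widehat H_i(v)=\frac1{n_0}\sum_y\min\{\ip{v,y}^2,\eta^{-1}\}\,yy^\top-(v^\top\hS_iv)\hS_i-2\hS_ivv^\top\hS_i .
\]
It accepts $v$ if the two largest eigenvalues differ by at least $1/(2B)$ and the top eigenvector is within distance $\sqrt\eta$ of $v$.

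\paragraph{Refinement (Step~\ref{st:refine})} There are $L=\lfloor\log_2(Nn/n_0)\rfloor$ rounds. In round $\ell$, each client takes $\lceil2^{\ell-L}n/10\rceil$ fresh pairs $(y,y')$ of samples. Each vector $v$ is replaced by the normalized average, over all clients and pairs, of $\ip{v,y}^3y-3\ip{v,y'}^2\ip{v,y}y$.

\subsection{Quaternion Scanning and Exact Rounding}\label{sec:scan}

\begin{algorithm}[h]
\caption{\texttt{scan}}\label{alg:scan}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\hS_1,\dots,\hS_K$, a shift $\iota\in\{0,1\}$, and a number of trials.
\FOR{each trial}
\STATE Draw $w_1,\dots,w_K$ independently and uniformly from $\{w\in\HH:|w|\le2\}$.
\STATE Compute $\hR(w)=\big(\iota I+\sum_iw_i\hS_i\big)^{-1}$. Skip the trial if it does not exist.
\STATE Output a top unit eigenvector of the real symmetric matrix $\re\big(\hR(w)^*\hR(w)\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

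The following heuristic explains the choice of $\HH$ in Algorithm~\ref{alg:scan}. For an orthonormal dictionary, $\iota I+\sum_iw_i\Sigma_i$ multiplies $a_j$ by $m_j=\iota+\sum_iw_i\theta_{ij}$. When $m_j$ happens to be very small, the inverse points along $a_j$. To first order, sampling changes this direction by a squared error of about $n^{-1}\sum_{k\ne j}|m_k|^{-2}$. For $d$ points scattered in a bounded region of $\R$, $\mathbb C$ or $\HH$, the sum is typically of order $d^2$, $d\log d$ or $d$, respectively. The proofs make this rigorous and extend it to overcomplete dictionaries, where no diagonalizing basis exists.

For noiseless data with linearly independent atoms, the candidates can be rounded to exact answers. Algorithm~\ref{alg:exact} does this on the pooled data.

\begin{algorithm}[h]
\caption{\texttt{exact\_recovery}}\label{alg:exact}
\begin{algorithmic}[1]
\STATE {\bf Input:} Two batches $Y_i,Y_i'$ of $n$ samples from each client. Let $Y=[Y_1\cdots Y_N]$.
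\STATE Choose coordinates on the column span of $Y$ in which $YY^\top=NnI$.
\STATE Run \texttt{scan} on $\{Y_iY_i^\top/n\}_{i=1}^N$ with shift $\iota=0$ and $n^2$ trials.
\STATE For each candidate $v$, minimize $\|u^\top Y\|_1$ subject to $\ip{u,v}=1$.\label{st:lp}
\STATE Keep a solution $u$ if the second-batch samples orthogonal to $u$ span a hyperplane and $u^\top Y_i\ne0$ for all $i$. Discard scalar multiples, leaving $u_1,u_2,\dots$\label{st:test}
\STATE For each $j$, find a nonzero vector of $\bigcap_i\operatorname{span}(Y_i)$ orthogonal to all $u_k$ with $k\ne j$. Return these vectors, normalized in the original coordinates.\label{st:dual}
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}
We work in exact arithmetic and count a $d\times d$ eigendecomposition as $O(d^3)$ operations. All proofs are in the appendix.

\begin{theorem}[Recovery of overcomplete dictionaries]\label{thm:over}
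There are constants $c,C>0$ and a choice of the parameters of $\PerQS$, with all constants depending only on $B$, such that the following holds. Suppose Assumptions~\ref{as:inc}--\ref{as:het} hold with $\mu\le c$, and that $C\le N\le d$ and $Cd\le n\le d^2$. Set
\[
\delta=C\Big(\sqrt{\tfrac{d}{Nn}}+\mu^2\Big).
\]
Then $\PerQS$ uses $O(N^2d^5)$ operations, and:
\begin{itemize}
\item[(a)] With probability at least $1-d^{-10}$, the returned vectors are within distance $\delta$ of distinct global atoms.
\item[(b)] Each global atom is within distance $\delta$ of a returned vector with probability at least $1-e^{-cN}-d^{-10}$.
\end{itemize}
\end{theorem}

The second result needs none of Assumptions~\ref{as:inc}--\ref{as:het}. Number the $r$ columns of $[D^g\ D^l_1\cdots D^l_N]$ with the global atoms first.

\begin{definition}
The {\it profile} $\theta_k\in\R^N$ of atom $k$ lists its rates, with zeros for the clients that do not use it. For $j\le r^g$ and $k\ne j$, let $\rho_{jk}$ be the distance from $\theta_k$ to the line $\R\theta_j$. The {\it energy} of the profiles is $\mathcal E=\max_{j\le r^g}\sum_{k\ne j}\rho_{jk}^{-2}$.
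\end{definition}

\begin{theorem}[Exact recovery]\label{thm:exact}
Let $N\ge2$ and $\nu=0$, let the rates be deterministic, and suppose the $r$ atoms are linearly independent. There is a constant $C=C(B,N)$ such that, if
\[
n\ge C(r+\mathcal E)\qquad\text{and}\qquad\min_{j,k}\rho_{jk}\ge n^{-0.45},
\]
then with probability at least $1-C/n$, Algorithm~\ref{alg:exact} returns $D^g$ up to a signed permutation. Its vectors $u_j$ give the global codes exactly, and hence also the local part of every sample.
\end{theorem}

\begin{corollary}[Six clients suffice]\label{cor:six}
Let $N\ge6$ and $\nu=0$, and suppose the $r$ atoms are linearly independent. Let the rates of the global atoms be independent with densities at most $B$, not necessarily identically distributed. If $n\ge Cr$ with $C=C(B,N)$, the conclusion of Theorem~\ref{thm:exact} holds with probability at least $1-Cn^{-1/4}$.
\end{corollary}

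These results have three consequences for $\PerDL$.

\paragraph{No initial condition.} No client has to estimate any atom before the collaboration starts. With $O(d)$ samples, no efficient way for a single client to do so is known.

\paragraph{Optimal order of samples.} Fewer than $r$ samples cannot span $r$ independent atoms. Corollary~\ref{cor:six} is therefore optimal up to a constant factor for fixed $N$. That factor does not depend on the condition number of the dictionary.

\paragraph{Error that decreases with the number of clients.} The statistical error bound of \citet{liang} is an average of the clients' individual errors. In Theorem~\ref{thm:over} the statistical term decays as $N^{-1/2}$. For constant $\nu>0$, it has the same order as the error of least squares with all codes revealed.

\section{Conclusion and Future Directions}
A constant number of heterogeneous clients brings efficient dictionary learning at linear sparsity down to linear sample size. Several questions remain. In the overcomplete case our recovery is approximate, and we guarantee that every atom is found only when $N\ge C\log d$. Theorem~\ref{thm:exact} isolates each client's local data, but splitting that data into atoms remains a single-client problem, now in the smaller local dimension. We have not optimized the constants or the running time. Finally, the hardness of the homogeneous problem is a conjecture, and none of our theorems depends on it.

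\begin{thebibliography}{99}\small
\bibitem[Aizenman(1994)]{aizenman} M.~Aizenman. Localization at weak disorder: some elementary bounds. \textit{Rev. Math. Phys.}, 1994.
\bibitem[Aizenman and Molchanov(1993)]{am} M.~Aizenman and S.~Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. \textit{Comm. Math. Phys.}, 1993.
\bibitem[Arora et~al.(2015)]{agmm} S.~Arora, R.~Ge, T.~Ma, and A.~Moitra. Simple, efficient, and neural algorithms for sparse coding. \textit{COLT}, 2015.
\bibitem[Auddy and Yuan(2023)]{auddy} A.~Auddy and M.~Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv preprint, 2023.
\bibitem[Barak et~al.(2015)]{bks} B.~Barak, J.~Kelner, and D.~Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. \textit{STOC}, 2015.
\bibitem[Barbier et~al.(2024)]{barbier} J.~Barbier, F.~Camilli, J.~Ko, and K.~Okajima. On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974, 2024.
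\bibitem[Bi et~al.(2026)]{bi} Y.~Bi, Y.~Guo, J.~Cai, X.~Li, Z.~Li, and V.~D. Calhoun. From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228, 2026.
\bibitem[Hyv\"arinen and Oja(1997)]{hyvarinen} A.~Hyv\"arinen and E.~Oja. A fast fixed-point algorithm for independent component analysis. \textit{Neural Computation}, 1997.
\bibitem[Kabashima et~al.(2016)]{kabashima} Y.~Kabashima, F.~Krzakala, M.~M\'ezard, A.~Sakata, and L.~Zdeborov\'a. Phase transitions and sample complexity in Bayes-optimal matrix factorization. \textit{IEEE Trans. Inf. Theory}, 2016.
\bibitem[Kothari et~al.(2024)]{kmw} P.~Kothari, A.~Moitra, and A.~Wein. Overcomplete tensor decomposition via Koszul--Young flattenings. arXiv preprint, 2024.
\bibitem[Leurgans et~al.(1993)]{leurgans} S.~Leurgans, R.~Ross, and R.~Abel. A decomposition for three-way arrays. \textit{SIAM J. Matrix Anal. Appl.}, 1993.
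\bibitem[Liang et~al.(2023)]{liang} G.~Liang, N.~Shi, R.~Al Kontar, and S.~Fattahi. Personalized dictionary learning for heterogeneous datasets. arXiv:2305.15311, 2023.
\bibitem[Loring(2015)]{loring} T.~Loring. K-theory and pseudospectra for topological insulators. \textit{Annals of Physics}, 2015.
\bibitem[Ma et~al.(2016)]{mss} T.~Ma, J.~Shi, and D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. \textit{FOCS}, 2016.
\bibitem[Mao and Wein(2021)]{maowein} C.~Mao and A.~Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv preprint, 2021.
\bibitem[Novikov and White(2022)]{novikov} A.~Novikov and S.~White. Dictionary learning for the almost-linear sparsity regime. arXiv:2210.10855, 2022.
\bibitem[Pham and Cardoso(2001)]{pham} D.-T. Pham and J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. \textit{IEEE Trans. Signal Process.}, 2001.
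\bibitem[Silverstein and Bai(1995)]{silverstein} J.~Silverstein and Z.~Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \textit{J. Multivariate Anal.}, 1995.
\bibitem[Spielman et~al.(2012)]{sww} D.~Spielman, H.~Wang, and J.~Wright. Exact recovery of sparsely-used dictionaries. \textit{COLT}, 2012.
\bibitem[Sun et~al.(2017)]{sqw} J.~Sun, Q.~Qu, and J.~Wright. Complete dictionary recovery over the sphere I, II. \textit{IEEE Trans. Inf. Theory}, 2017.
\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \textit{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[von Soosten and Warzel(2019)]{vsw} P.~von Soosten and S.~Warzel. Non-ergodic delocalization in the Rosenzweig--Porter model. \textit{Lett. Math. Phys.}, 2019.
\bibitem[Zhai et~al.(2020)]{zhai} Y.~Zhai, Z.~Yang, Z.~Liao, J.~Wright, and Y.~Ma. Complete dictionary learning via $\ell_4$-norm maximization over the orthogonal group. \textit{JMLR}, 2020.
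\end{thebibliography}

\appendix
\section{Proofs of Theorems}
We use three standard facts.

First, the Sherman--Morrison formula holds over $\HH$, as direct multiplication shows. If $b$ is real, $m\in\HH$, $S=A^{-1}$ and $1+m\,b^\top Sb\ne0$, then
\begin{equation}\label{sm}
(A+mbb^\top)^{-1}=S-Sb\,\psi\,b^\top S,\qquad\psi=(1+m\,b^\top Sb)^{-1}m .
\end{equation}

Second, given the rates, a sample $y$ with covariance $\Sigma$ is a bounded linear image of independent centered subgaussian variables. The Hanson--Wright inequality \citep[Theorem 6.2.1]{vershynin}, applied to the four real components of $A$, gives the first bound below. The other two follow from it:
\begin{equation}\label{hw}
\|y^\top Ay-\tr(A\Sigma)\|_{L^p}\le C_p\|A\|_F,\qquad\|y^\top Ay\|_{L^p}\le C_p\|A\|_{(1)},\qquad\|Ay\|_{L^p}\le C_p\|A\|_F .
\end{equation}

Third, consider a martingale in a Euclidean space that starts at zero and has $M$ increments, each of $L^p$ norm at most $h$, where $p\ge2$. By Burkholder's inequality, its maximal length has $L^p$ norm at most $C_ph\sqrt M$.

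\subsection{Analysis of \texttt{scan}}
A nonzero matrix $R$ over $\HH$ is \textit{$\epsilon$-peaked} at a real unit vector $a$ if $|a^\top Ra|\ge(1-\epsilon)\|R\|_{(4)}$.

\begin{lemma}\label{lem:peak}
If $R$ is $\epsilon$-peaked at $a$, then a top unit eigenvector of $\re(R^*R)$ is within distance $C\sqrt\epsilon$ of $a$, where $C$ is absolute.
\end{lemma}
\begin{proof}
The matrix $P=\re(R^*R)/\|R\|_{(4)}^2$ has $\|P\|_F\le1$ and $a^\top Pa=|Ra|^2/\|R\|_{(4)}^2\ge1-2\epsilon$. Hence $\|P-aa^\top\|_F^2\le4\epsilon$, and the Davis--Kahan theorem applies.
\end{proof}

Now fix $K$ clients and their rates, and let each $\hS_i$ be computed from $n$ samples. For $q\in\HH^K$ put $R(q)=(\iota I+\sum_iq_i\Sigma_i)^{-1}$. The next lemma passes from $R$ to $\hR$. It applies when $n$ is a large multiple of $d$ and $\|R(q)\|_2$ is as large as $\sqrt d$, so it cannot be obtained from a spectral-norm perturbation bound.

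\begin{lemma}[Stability under sampling]\label{lem:sample}
Let constants depend on $B$ and $K$. Suppose $\tau\le c$ and $d\le\tau^2n$. Let $\mathcal Q$ be a measurable set of $q\in\HH^K$ with all $|q_i|\le1$, such that $R(q)$ exists, is $\epsilon$-peaked at $a$, and satisfies
\[
\|R(q)\|_F^2\le\tau^2n,\qquad n^{1/4}\le\|R(q)\|_{(4)}\le\bar s .
\]
Then for every $p\ge1$, with probability at least $1-C_{p,\tau}(\bar s^2/n)^p$ the samples have the following property: in one trial of \texttt{scan}, $\hR(w)$ is $(\epsilon+2\tau)$-peaked at $a$ with probability at least $c\vol(\mathcal Q)$.
\end{lemma}
\begin{proof}
{\bf Step 1: Change of weights.} For $q\in\mathcal Q$ define
\[
g_i(q)=\tfrac1n\tr\big(R(q)\Sigma_i\big),\qquad w_i(q)=(1-q_ig_i)^{-1}q_i .
\]
We have $|g_i|\le C\sqrt d\,\|R(q)\|_F/n\le C\tau^2$, so $|w_i|\le2$. Also,
\begin{equation}\label{fixed}
(1+w_ig_i)^{-1}w_i=q_i .
\end{equation}
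The identity $R(q)-R(q')=R(q)\sum_i(q_i'-q_i)\Sigma_iR(q')$ gives $|g_i(q)-g_i(q')|\le C\tau^2|q-q'|$ on $\mathcal Q$. Since $w_i-q_i=(1-q_ig_i)^{-1}q_ig_iq_i$, the map $q\mapsto w(q)-q$ is $\frac12$-Lipschitz on $\mathcal Q$. Thus $q\mapsto w(q)$ is injective and shrinks volumes by at most a factor $2^{4K}$. By Fubini's theorem and Markov's inequality, it suffices to fix $q\in\mathcal Q$ and show that $\hR(w(q))$ is $(\epsilon+2\tau)$-peaked except with probability $C_{p,\tau}(s^2/n)^p$, where $s=\|R(q)\|_{(4)}\le\tau\sqrt n$.

{\bf Step 2: Adding the samples one at a time.} Start from $\iota I+\sum_iq_i\Sigma_i$. For each sample $y$ of each client $i$ in turn, subtract $q_i\Sigma_i/n$ and add $w_iyy^\top/n$. After $Kn$ steps the inverse is $\hR(w)$. Let $R$ denote the current inverse, and follow the quantities
\begin{equation}\label{track}
\frac{\|R\|_F^2}{\tau^2n},\qquad\frac{\|R\|_{(4)}^4}{s^4},\qquad\frac{a^\top Ra}{s},\qquad\frac{\tr(R\Sigma_k)}{\tau\sqrt n}\quad(k\in[K]).
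\end{equation}
Stop when one of them has moved by more than $\tau$ from its initial value. If we never stop, then $\|\hR\|_{(4)}\le(1+\tau)s$ and $|a^\top\hR a|\ge(1-\epsilon-\tau)s$, as required.

Consider a step before stopping. Condition on the past and drop the index $i$. We have $\|R\|_F\le2\tau\sqrt n$ and $\|R\|_2\le\|R\|_{(4)}\le2s$. After the subtraction, the inverse is $\tR=(I-Rq\Sigma/n)^{-1}R$, whose Schatten norms are at most twice those of $R$. Put $\gamma=y^\top\tR y/n$. The stopping rule gives $|\tr(R\Sigma)/n-g|\le\tau^2/\sqrt n$, and $|\tr((\tR-R)\Sigma)|\le C\|R\|_F^2/n\le C\tau^2$. Hence \eqref{hw} gives
\[
\|\gamma-g\|_{L^p}\le C_p\tau/\sqrt n .
\]
We also stop, without making the step, if $|\gamma-g|>1/10$. The probability that this ever happens decays faster than any power of $n$. All remainders below are set to zero on that event.

Otherwise, $\psi=(1+w\gamma)^{-1}w$ satisfies $|\psi-q|\le C|\gamma-g|$ by \eqref{fixed}. By \eqref{sm} and the resolvent identity, the step changes $R$ by
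\begin{equation}\label{incr}
\Delta=\frac1n\tR\Big[q(\Sigma-yy^\top)+(q-\psi)yy^\top-\frac1nq\Sigma Rq\Sigma\Big]\tR .
\end{equation}

{\bf Step 3: Terms linear in $\Delta$.} The real components of the linear changes in \eqref{track} have the form $\re\tr(A\Delta)$, where $A$ is respectively
\[
\frac{2R^*}{\tau^2n},\qquad\frac{4R^*RR^*}{s^4},\qquad\frac{\bar{\mathsf e}_l\,aa^\top}{s},\qquad\frac{\bar{\mathsf e}_l\,\Sigma_k}{\tau\sqrt n}\qquad(1\le l\le4).
\]
In each case H\"older's inequality and $s\le\tau\sqrt n$ show that $A'=\tR A\tR$ satisfies $\|A'\|_F\le Cs$ and $\|A'\|_{(1)}\le C\tau\sqrt n$. By \eqref{hw}, the first term of \eqref{incr} contributes a martingale increment of $L^p$ norm at most $C_ps/n$. The other two terms contribute a remainder of $L^p$ norm at most $C_p\tau n^{-3/2}\|A'\|_{(1)}\le C_p\tau^2/n$.

{\bf Step 4: Terms of higher order.} These occur only in the first two quantities of \eqref{track}, where they equal
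\[
\frac{\|\Delta\|_F^2}{\tau^2n}\qquad\text{and}\qquad\frac{2\|\Delta R^*\|_F^2+\|R^*\Delta+\Delta^*R+\Delta^*\Delta\|_F^2}{s^4}.
\]
The bracket in \eqref{incr} is $-\psi yy^\top$ plus a matrix of bounded spectral norm. By \eqref{hw}, $\|\Delta\|_F$ therefore has $L^p$ norm at most $C_p\tau^2$. Likewise, $\|R^*\Delta\|_F$ and $\|\Delta R^*\|_F$ have $L^p$ norm at most $C_p\tau s^2/\sqrt n$. Since $s^4\ge n$, both displayed terms have $L^p$ norm at most $C_p\tau^2/n$. We add them to the remainders.

{\bf Step 5: Summation.} The conditional means of the remainders add up to at most $C\tau^2\le\tau/2$ in absolute value. The rest of the change in each quantity is a martingale whose maximum has $L^{2p}$ norm at most $C_ps/\sqrt n$. It exceeds $\tau/2$ with probability at most $C_{p,\tau}(s^2/n)^p$.
\end{proof}

\subsection{Peaks in an Overcomplete Dictionary}
We now construct the set $\mathcal Q$ for Theorem~\ref{thm:over}. The first lemma controls the joint effect of all atoms other than the target. The random perturbation in it need not have small spectral norm, because a constant fraction of its coefficients may be of order one.

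\begin{lemma}[Second moment of the inverse]\label{lem:weak}
Let $b_1,b_2,\dots$ be the columns of a real matrix of spectral norm at most $B$. Let $V$ be a fixed matrix over $\HH$ with $\|V\|_2\le A\sigma$. Let $m_1,m_2,\dots\in\HH$ be independent, with densities at most $A\sigma^{-4}e^{-|z|/\sigma}$. There are $c,C$ depending only on $A$ and $B$ such that, if $\sigma\le c$, then $S=(I+V+\sum_km_kb_kb_k^\top)^{-1}$ exists almost surely and
\[
\E|Sa-a|^2+\E|S^*a-a|^2\le C\sigma^2\qquad\text{for every real unit vector }a .
\]
\end{lemma}
\begin{proof}
We first show that for all quaternion vectors $\alpha,\beta$, not both zero,
\begin{equation}\label{decouple}
\E\frac{|m_k|^2}{|\alpha+\beta m_k|^2}\le C\sigma^2\,\E\frac1{|\alpha+\beta m_k|^2}.
\end{equation}
By scaling, assume $\sigma=1$. The case $\beta=0$ is clear. Otherwise $|\alpha+\beta m|^2=|\beta|^2(|m-z|^2+h^2)$ for some $z\in\HH$ and $h\ge0$. Jensen's inequality gives $\E(|m_k-z|^2+h^2)^{-1}\ge c/(1+|z|^2+h^2)$. On the other hand,
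\[
\int_\HH\frac{|x|^2e^{-|x|}}{|x-z|^2+h^2}\,dx\le C\min\{1,\ h^{-2},\ |z|^{-2}\}.
\]
The first of these bounds holds because $|x|^{-2}$ is locally integrable in $\R^4$. The second is immediate. The third follows by using $|x-z|\ge|z|/2$ when $|x|\le|z|/2$, and $|x|^2\le4|x|^4/|z|^2$ otherwise. This proves \eqref{decouple}.

As an operator on $\R^{4d}$, the matrix to be inverted has a determinant that is polynomial in the coordinates of the $m_k$ and nonzero at the origin. So $S$ exists almost surely, as does the inverse $S_k$ with the $k$th term omitted.

Put $u=Sa$ and $f_k=b_k^\top u$, and condition on all coefficients except $m_k$. We have
\[
u=S_ka-S_kb_k\,m_kf_k,\qquad(1+b_k^\top S_kb_k\,m_k)f_k=b_k^\top S_ka .
\]
If $b_k^\top S_ka=0$, then $f_k=0$ almost surely. Otherwise both
\[
f_k^{-1}=(b_k^\top S_ka)^{-1}(1+b_k^\top S_kb_k\,m_k)\qquad\text{and}\qquad uf_k^{-1}=S_ka\,f_k^{-1}-S_kb_k\,m_k
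\]
have the form $\alpha+\beta m_k$. For $\varsigma>0$ let $W=1/(1+\varsigma|u|^2)$. Then $W|f_k|^2=(|f_k^{-1}|^2+\varsigma|uf_k^{-1}|^2)^{-1}$ has the form required in \eqref{decouple}. In both cases we obtain $\E[W|m_kf_k|^2]\le C\sigma^2\E[W|f_k|^2]$.

Now $u-a=-Vu-\sum_kb_km_kf_k$ and $\sum_k|f_k|^2\le B^2|u|^2$. Therefore
\[
\E[W|u-a|^2]\le C\sigma^2\E[W|u|^2]\le2C\sigma^2\big(1+\E[W|u-a|^2]\big).
\]
The left side is finite, so the last term can be absorbed when $\sigma$ is small. Let $\varsigma\downarrow0$ and use monotone convergence. The same argument applies to $S^*$.
\end{proof}

\begin{lemma}[Existence of peaks]\label{lem:res}
Let constants depend only on $B$ unless indicated. Suppose Assumptions~\ref{as:inc}--\ref{as:het} hold, $\epsilon\le c$, $K\ge C/\epsilon^2$ is even, and $d\ge K$. Fix $K$ clients and a global atom $a=a_j$, and take $\iota=1$. Let $\mathcal Q$ be the set of $q$ with all $|q_i|\le1$ such that $R(q)$ is $C\epsilon$-peaked at $a$ and
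\[
\sqrt d\le\|R(q)\|_{(4)}\le\|R(q)\|_F\le C\sqrt d/\epsilon .
\]
Then $\vol(\mathcal Q)\ge c_{K,\epsilon}\,d^{-2}$ with probability at least $0.9$ over the rates.
\end{lemma}
\begin{proof}
{\bf Step 1: A family of weights.} Put $\sigma=K^{-1/2}$. Pair the clients and set $\xi_{lk}=\theta_{2l,k}-\theta_{2l-1,k}$. These variables are independent, symmetric and bounded by one. Their densities are at most $B$, so $\E|\xi_{lk}|\ge c$. For $5\le l\le K/2$ let
\[
h_l=\sign(\xi_{lj})\Big/\sum_{l'\ge5}|\xi_{l'j}| .
\]
With probability at least $0.99$, all $|h_l|\le C/K$. Condition on the rates $\theta_{ij}$, $i\ge9$, and assume this event.

Fix an offset $o\in\HH^K$ with $\sum_i|o_i|\le\sigma/2$. For $t\in\HH$ with $|t+1|\le1/2$, define $q=q(t,o)$ by
\[
q_{2l}=\tilde q_l+o_{2l},\qquad q_{2l-1}=-\tilde q_l+o_{2l-1},\qquad\tilde q_l=\begin{cases}\sigma\mathsf e_l,&l\le4,\\ t\,h_l,&l\ge5.\end{cases}
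\]
Then all $|q_i|\le1$. By \eqref{cov}, $I+\sum_iq_i\Sigma_i=I+V+\sum_km_ka_ka_k^\top$, where $V=\sum_iq_i\Gamma_i$ and
\[
m_k=t\chi_k+\omega_k,\qquad\chi_k=\sum_{l\ge5}h_l\xi_{lk},\qquad\omega_k=\sigma\sum_{l\le4}\mathsf e_l\xi_{lk}+\sum_io_i\theta_{ik}.
\]
The vector $q-o$ has sum zero and length at most $C\sigma$. So Assumption~\ref{as:loc}(b) and $\|\Gamma_i\|_2\le C$ give $\|V\|_2\le C\sigma$.

We have $|\omega_k|\le C\sigma$. As a function of $(\theta_{2,k},\theta_{4,k},\theta_{6,k},\theta_{8,k})$, $\omega_k$ is affine with singular values at least $\sigma/2$. Its density given all other rates is thus at most $C\sigma^{-4}$. Also $\chi_j=1$. For $k\ne j$, we have $|\chi_k|\le C$, and $\chi_k$ is subgaussian at scale $C\sigma$ by Hoeffding's inequality. Hence the $m_k$ with $k\ne j$ are independent, with densities at most $C\sigma^{-4}e^{-|z|/\sigma}$.

{\bf Step 2: The inverse without atom $j$.} Lemma~\ref{lem:weak} applies to $S(t)=(I+V+\sum_{k\ne j}m_ka_ka_k^\top)^{-1}$. This family is independent of $\omega_j$. Call $t$ \textit{good} if $S(t)$ exists and
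\[
|S(t)a-a|\le\epsilon,\qquad|S(t)^*a-a|\le\epsilon,\qquad\|S(t)\|_F\le2\sqrt d .
\]
Apply Lemma~\ref{lem:weak} to $a$ and to the coordinate vectors. It shows that each $t$ is bad with probability at most $C\sigma^2/\epsilon^2$.

Let $G(t)=a^\top S(t)a$. We have $S(t)^{-1}-S(t')^{-1}=(t-t')M$, where
\[
M=\sum_{k\ne j}\chi_ka_ka_k^\top+\sum_{l\ge5}h_l(\Gamma_{2l}-\Gamma_{2l-1})
\]
satisfies $\|M\|_2\le C$ and $\E|Ma|^2\le C\sigma^2$. Let $\mathcal A$ be the event that $|Ma|\le\epsilon$, that $t=-1$ is good, and that $|G(-1)-1|\le C\sigma$. For suitable constants it has probability at least $0.98$. On $\mathcal A$, any two good points satisfy
\[
|G(t)-G(t')|\le|t-t'|\,|S(t)^*a|\,|MS(t')a|\le C\epsilon|t-t'| .
\]
Since $|G(t)-1|\le\epsilon$, the map $t\mapsto G(t)^{-1}$ is $\frac12$-Lipschitz on the good set. Extend it to $\HH$ with the same constant by Kirszbraun's theorem. Then $F(t)=t+G(t)^{-1}$ is a bijection of $\HH$ that multiplies distances by factors between $1/2$ and $3/2$, and $|F(-1)|\le C\sigma$.

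{\bf Step 3: Approaching the pole.} Let $\zeta=\epsilon/\sqrt d\le\sigma$, and fix $x$ in the shell $\zeta\le|x|\le2\zeta$. On $\mathcal A$, the solution of $F(t)=x-\omega_j$ lies in the ball $|t+1|\le C\sigma$. The bad points of this ball have expected volume at most $C\sigma^6/\epsilon^2$. The map $F$ increases volume by a bounded factor, and $\omega_j$ is independent of $S(\cdot)$ with density at most $C\sigma^{-4}$. Hence the probability that $\mathcal A$ holds but no good $t$ solves $F(t)+\omega_j=x$ is at most $C\sigma^2/\epsilon^2\le0.01$.

Apply Markov's inequality over $x$ and undo the conditioning. With probability at least $0.95$, at least half of the shell is reached by good $t$. These $t$ form a set of volume at least $c\zeta^4$.

For such a $t$ we have $1+m_jG=(G^{-1}+t+\omega_j)G=xG$. By \eqref{sm},
\[
R(q)=S-Sa\,\psi\,a^\top S,\qquad|\psi|=\frac{|m_j|}{|x||G|}\in\Big[\frac{c\sqrt d}\epsilon,\frac{C\sqrt d}\epsilon\Big].
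\]
Thus $\|R(q)+\psi aa^\top\|_F\le3\epsilon|\psi|+2\sqrt d\le C\epsilon|\psi|$, which gives $q(t,o)\in\mathcal Q$.

{\bf Step 4: Volume.} By Markov's inequality over $o$, with probability at least $0.9$ the conclusion of Step 3 holds for at least half of the offsets. Fubini's theorem then gives a $t$ for which $\{o:q(t,o)\in\mathcal Q\}$ has volume at least $c_K\zeta^4$. The map $o\mapsto q(t,o)$ is a translation, so the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:over}}
We choose the constants in the following order. First $\eta$ is small in terms of $B$, and we require $\mu\le\eta^2/B^2$. Next $\epsilon$ is small in terms of $\eta$ and $B$, and $K$ is as in Lemma~\ref{lem:res}. Then $\tau\le\epsilon$ is as in Lemma~\ref{lem:sample}. Finally $n_0/d$, $T/d^2$ and the constant $C$ of the theorem are large. In particular $d\ge N\ge C$ is large, and the algorithm uses at most $2n_0+2n/5+2L\le n$ samples per client.

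\paragraph{Scanning.} Fix a global atom $a$ and a group. With probability at least $0.9$, the set $\mathcal Q$ of Lemma~\ref{lem:res} has volume at least $cd^{-2}$. It meets the hypotheses of Lemma~\ref{lem:sample} with $n_0$ samples and $\bar s=C\sqrt d/\epsilon$. That lemma fails with probability at most $0.1$ when $n_0/d$ is large. Otherwise, by Lemma~\ref{lem:peak}, each trial returns a vector within distance $\eta$ of $a$ with probability at least $cd^{-2}$. One of the $T$ trials then does so with probability at least $0.9$. So each group succeeds with probability above $1/2$. The groups are independent, and all of them fail with probability at most $2^{-\lfloor N/K\rfloor}\le e^{-cN}$.

\paragraph{Voting.} From here on, condition on the rates. Cumulants of independent variables add, so
\begin{equation}\label{cum}
H_i(v):=\E[\ip{v,y}^2yy^\top]-(v^\top\Sigma_iv)\Sigma_i-2\Sigma_ivv^\top\Sigma_i=\sum_b\kappa_{ib}\ip{v,b}^2bb^\top .
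\end{equation}
Here $b$ runs over the columns of $D_i$, and $\kappa_{ib}=3\theta(1-\theta)\in[1/B,1]$, where $\theta$ is the rate of $b$. The truncation in $\widehat H_i(v)$ causes a bias of spectral norm at most $\eta\sup_{|u|=1}\E\ip{v,y}^4\ip{u,y}^2\le C\eta$. The candidates are independent of the voting samples. Apply Bernstein's inequality on a net of the sphere to the truncated sum and to $\hS_i$, and take a union bound over the $O(d^4)$ pairs of a client and a candidate. Except with probability $O(d^4e^{-d})$, we get $\|\widehat H_i(v)-H_i(v)\|_2\le C\eta$ for all of them.

The atoms with $\ip{v,b}^2\le\eta$ contribute at most $B^2\eta$ to \eqref{cum} in spectral norm. There are at most $B^2/\eta$ other atoms, and their Gram matrix is within $\mu B^2/\eta\le\eta$ of the identity. Replacing them by the nearest orthonormal system $\{\tilde b\}$ shows that $\widehat H_i(v)$ is within $C\eta$ of $\sum\kappa_{ib}\ip{v,b}^2\tilde b\tilde b^\top$, with $|\tilde b-b|\le C\eta$.

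By the Davis--Kahan theorem, an eigenvalue gap of $1/(2B)$ then forces the top eigenvector to be within distance $C\eta$ of an atom of client $i$. So a unanimously accepted vector is within distance $2\sqrt\eta<1/B$ of an atom of every client. By Assumption~\ref{as:loc}(a), one of these atoms is global.

Conversely, suppose $v$ is within distance $\eta$ of a global atom $a$. Then $\|H_i(v)-\kappa_{ia}aa^\top\|_2\le2\eta+B^2(\eta+\mu)^2$, so every client accepts $v$. After thinning, the vectors are within distance $2\sqrt\eta$ of distinct global atoms, and every atom found by scanning is represented.

\paragraph{Refinement.} The mean of the update is $N^{-1}\sum_iH_i(v)v$. Round $\ell$ averages $M\ge2^\ell n_0/10\ge d$ independent vectors. Let $z_1,\dots,z_M$ be these vectors after centering, with partial sums $s_t$. They satisfy $\|\ip{z_t,u}\|_{L^p}\le C_p|u|$. Hence $\|z_t\|_{L^p}\le C_p\sqrt d$ and $\|s_t\|_{L^p}\le C_p\sqrt{Md}$.

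In the identity $|s_M|^2=\sum_t|z_t|^2+2\sum_t\ip{s_{t-1},z_t}$, the right side has mean at most $CMd$. By Burkholder's inequality, its deviation from the mean has $L^p$ norm at most $C_p\sqrt M(d+\sqrt{Md})\le C_pM\sqrt d$. So the sampling error is at most $C\sqrt{d/M}$, except with a probability that decays faster than any power of $d$. We take a union bound over the $O(d)$ vectors and $O(\log d)$ rounds.

Suppose $v$ is at distance $e\le3\sqrt\eta$ from a global atom $a$. The coefficient of $a$ in the mean update has absolute value at least $1/(2B)$. For each client, the other atoms contribute a vector of length at most $B(\sum_{b\ne a}\ip{v,b}^6)^{1/2}\le B^2(e+\mu)^2$. The distance $e_\ell$ after round $\ell$ therefore obeys
\[
e_\ell\le C(e_{\ell-1}+\mu)^2+C\sqrt{\frac d{2^\ell n_0}}\le\frac{e_{\ell-1}}4+C\mu^2+C\sqrt{\frac d{2^\ell n_0}} .
\]
By induction it stays below $3\sqrt\eta$. Since $2^Ln_0\ge Nn/2$, summing the recursion gives $e_L\le\delta$. The failure probabilities of voting and refinement add up to at most $d^{-10}$. This proves (a) and (b).

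Finally, there are $O(Nd^2)$ candidates. Each costs $O(d^3)$ operations to produce and $O(Nd^3)$ to vote on. Since $r^g\le B^2d$ and $n\le d^2$, refinement costs $O(Nd^4)$. \hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:six}}
Constants now depend on $B$ and $N$. We fix a small $\tau$ and then take the constant of the theorem to be large.

Pad each code with zeros to a vector in $\R^r$, and divide its $k$th coordinate by the square root of $\bar\theta_k=N^{-1}\sum_i\theta_{ik}\in[c,1]$. Call the rescaled codes $x_t$, and let $X$ collect those of the first batch. For client $i$ their covariance is $\operatorname{diag}(\lambda_{ik})_k$, where $\lambda_k=\theta_k/\bar\theta_k$. These covariances average to $I$.

By Bernstein's inequality and a net argument, with probability $1-Ce^{-cn}$ we have $\|XX^\top/(Nn)-I\|_2\le\tau$, and each client's unpadded code matrix has full row rank. In the coordinates of the algorithm, we then have $Y=QX$, where $\|Q-O\|_2\le C\tau$ for some orthogonal matrix $O$. Write $\mathbf e_j$ for the $j$th coordinate vector of $\R^r$.

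\paragraph{Scanning.} Fix $j\le r^g$. We apply Lemma~\ref{lem:sample} to the codes, in dimension $r$ and with $\iota=0$. Here $R(q)=\operatorname{diag}(m_k^{-1})$ with $m_k=\sum_iq_i\lambda_{ik}$.

Fix $z\in\HH$ with $n^{-0.49}\le|z|\le2n^{-0.49}$. Let $q=q'+z\lambda_j/|\lambda_j|^2$, where $q'$ is uniform in the ball of radius $1/2$ of the subspace $\{q':\sum_iq'_i\lambda_{ij}=0\}$. Then $m_j=z$. For $k\ne j$, the density of $m_k$ in $\HH$ is at most $C\rho_{jk}^{-4}$. Hence $\E|m_k|^{-p}\le C\rho_{jk}^{-p}$ for $p=2,3$. For at least half of the $q'$, therefore,
\[
\sum_{k\ne j}|m_k|^{-2}\le C\mathcal E,\qquad\Big(\sum_{k\ne j}|m_k|^{-4}\Big)^{1/4}\le\Big(\sum_{k\ne j}|m_k|^{-3}\Big)^{1/3}\le C(\mathcal En^{0.45})^{1/3}\le Cn^{0.484}.
\]
For these $q$, the matrix $R(q)$ is $\tau$-peaked at $\mathbf e_j$. Moreover $\|R(q)\|_F^2\le C\mathcal E+n^{0.98}\le\tau^2n$ and $n^{1/4}\le\|R(q)\|_{(4)}\le2n^{0.49}$. As $z$ varies, these $q$ fill a set of volume at least $cn^{-1.96}$.

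Take $p=100$ in Lemma~\ref{lem:sample}. Except with probability $Cn^{-2}+\exp(-cn^{0.04})$, one of the $n^2$ trials has weights for which the empirical inverse $\hR$ of the codes is $3\tau$-peaked at $\mathbf e_j$. The algorithm computes $Q^{-\top}\hR Q^{-1}$, which is then $C\tau$-peaked at $O\mathbf e_j$. By Lemma~\ref{lem:peak}, up to sign its candidate $v$ satisfies $|Q^{-1}v-\mathbf e_j|\le C\sqrt\tau$. A union bound covers all $j\le r^g\le n$.

\paragraph{Rounding.} There is a constant $c_1>0$, independent of $\tau$, such that with probability $1-Ce^{-cn}$, for all $j\le r^g$ and all $h\perp\mathbf e_j$,
\begin{equation}\label{l1}
\sum_{t:\,x_{jt}=0}|\ip{h,x_t}|\ge2c_1n|h|,\qquad\Big|\sum_t\sign(x_{jt})\ip{h,x_t}\Big|\le c_1n|h| .
\end{equation}
To see this, fix a unit vector $h\perp\mathbf e_j$. The variable $\ip{h,x_t}$ is subgaussian and independent of $x_{jt}$. For some client its variance is at least one, so its mean absolute value is at least $c$. Thus the first sum has mean at least $cn$, and the second has mean zero. Hoeffding's inequality gives \eqref{l1} for this $h$, with a constant margin and failure probability $Ce^{-cn}$. Both sums are $Cn$-Lipschitz in $h$, because $\|X\|_2\le C\sqrt n$. A net of size $C^r$ completes the argument, since $n/r$ is large.

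Put $\ell=Q^{-1}v$ and change variables to $f=Q^\top u$. Step~\ref{st:lp} minimizes $\|f^\top X\|_1$ subject to $\ip{f,\ell}=1$. Write a feasible point as $f=f_j\mathbf e_j+h$ with $h\perp\mathbf e_j$. Then $f_j\ge(1-C\sqrt\tau|h|)/\ell_j$. Since $\|\mathbf e_j^\top X\|_1\le Cn$, \eqref{l1} gives
\[
\|f^\top X\|_1\ge\sum_t\sign(x_{jt})\ip{f,x_t}+\sum_{t:\,x_{jt}=0}|\ip{h,x_t}|\ge\frac{\|\mathbf e_j^\top X\|_1}{\ell_j}+(c_1-C\sqrt\tau)\,n|h| .
\]
For small $\tau$, the unique minimizer is $f=\mathbf e_j/\ell_j$. So $u$ reads off the $j$th code coordinate, up to scale.

\paragraph{Selection.} Consider any solution $u$ from Step~\ref{st:lp}, and let $J$ be the support of $Q^\top u$. The second batch is independent of $u$ and its nonzero code entries are Gaussian. Almost surely, one of its samples is orthogonal to $u$ only if its code vanishes on $J$. Such samples span a space of dimension at most $r-|J|$, so Step~\ref{st:test} rejects $u$ unless $|J|=1$. It also rejects local coordinates, which vanish for the other clients. It accepts every global coordinate, by the first inequality of \eqref{l1} applied to the second batch.

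The surviving vectors $u_j$ are therefore the global code functionals, up to scale and order. The atoms are linearly independent and $N\ge2$, so $\bigcap_i\operatorname{span}(Y_i)=\operatorname{span}(D^g)$. Step~\ref{st:dual} thus returns the vectors $\pm a_j$. In the coordinates of the algorithm, the $j$th code entry of a sample $y$ is $\ip{u_j,y}/\ip{u_j,a_j}$. Subtracting the global part leaves the local part. This proves Theorem~\ref{thm:exact}.

\paragraph{Random rates.} For Corollary~\ref{cor:six}, fix $j\le r^g$ and condition on $\theta_j$. If atom $k$ is local, then $\rho_{jk}\ge c$. If it is global, bounding the volume of a tube around a line gives
\[
\Pr(\rho_{jk}\le t)\le Ct^{N-1}\le Ct^5\qquad(0<t\le1).
\]
Hence $\min\rho_{jk}\ge n^{-0.45}$ except with probability $Cr^2n^{-2.25}\le Cn^{-1/4}$. For global $k\ne j$, the variables $\min\{\rho_{jk}^{-2},n^{0.9}\}$ are conditionally independent and have bounded means. A Chernoff bound and a union bound over $j$ give $\mathcal E\le Cr+n^{0.95}$, except with additional probability $r\exp(-cn^{0.05})$. The hypotheses of Theorem~\ref{thm:exact} therefore hold when $n/r$ is a sufficiently large constant. \hfill$\square$

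\end{document}
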